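# A short proof of asymptotic normality for the subsampling estimator in the marginal model with large longitudinal data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Fu (2023) stated that the weighted generalized estimating equations estimator based on a subsample of subjects is consistent and asymptotically normal about the full-data estimator. A short proof is given. One moment bound shows that the two estimating functions differ by a function with a small Lipschitz constant. One inequality then gives the rate and the linear expansion of every root, with no preliminary consistency argument. The printed statement omits a nondegeneracy condition, which is shown to be automatic for independent, identically distributed subjects with a nonsingular within-subject covariance. Three examples show why the printed conditions have to be made precise.

**Keywords:** Asymptotic normality; Generalized estimating equations; Marginal model; Subsampling.

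## 1 Introduction

When a data set is too large to be fitted repeatedly, a regression can be fitted to a weighted subsample. The sampling probabilities are usually chosen to minimize an asymptotic variance, so the method rests on a central limit theorem. Wang et al. [14] proved such a theorem for logistic regression. Ai et al. [1] extended it to generalized linear models. Yu et al. [17] treated quasi-likelihood under Poisson sampling, and Wang et al. [15] treated general concave criteria.

For longitudinal data, Wang et al. [16] studied subsampling in linear models. Han and Fu [5] studied the generalized estimating equations (GEE) of Liang and Zeger [11], and their Theorems 3.1 and 3.2 are the subject of this paper. Li et al. [10] later allowed a growing number of covariates, and Shan et al. [12] considered sampling without access to the responses.

The usual proof, written out for example in [17], has four stages. It obtains consistency from a general theorem on estimating equations [13, Theorem 5.9]. It then proves convergence of the subsample Jacobian, bounds a random Taylor remainder, and applies a central limit theorem. The proofs of [5] are in a supplement that is absent from the arXiv version, so our comparison is with this published pattern. Yuan and Jennrich [18], Jacod and Sørensen [7] and Kuchibhotla [9] gave a shorter route through contraction maps. That route produces one local root, and a further argument is needed to exclude others.

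In this paper, the first three stages are replaced by the inequality
$$(c-L)\,\|\tilde\beta_r-\hat\beta_g\|\le\|Z\|,$$
which holds at every root. Here $Z$ is the subsample estimating function at the full-data estimator, $c$ is a positive constant, and $L$ is the Lipschitz constant of the sampling error. One estimate, requiring only second moments, shows that $L\to0$. The ingredients are classical. A linear lower bound on an estimating function appears in Huber [6], and its stability under perturbation is standard in variational analysis [3]. The covering argument is that of uniform laws of large numbers [8], and Brouwer's theorem was used to find roots by Aitchison and Silvey [2]. The saving comes from applying the perturbation inequality on the whole parameter set at once.

Read literally, Theorem 3.2 of [5] is false, even for a linear model with uniform sampling (Example 1). We prove it with the qualifications listed in Section 3.1. For independent, identically distributed subjects with a nonsingular covariance, no further condition on the sampling probabilities or the moments is needed.

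Section 2 fixes the notation. Section 3 states the theorems and the optimal probabilities. Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the supplemental material that follows.

## 2 The marginal model

Subject $i=1,\dots,m$ has responses $Y_i=(y_{i1},\dots,y_{in})^T$ and covariates $X_i=(x_{i1},\dots,x_{in})^T$, where $x_{ij}\in\mathbb R^p$ and $p$ is fixed. Put $\mu_{ij}(\beta)=g(x_{ij}^T\beta)$. The model specifies
$$\mathrm E(y_{ij}\mid x_{ij})=\mu_{ij}(\beta_0),\qquad \mathrm{var}(y_{ij}\mid x_{ij})=\phi\,\nu(\mu_{ij}(\beta_0)),\qquad\phi>0,$$
with $\beta_0$ interior to a compact convex parameter set $B$.

Let $\mu_i=(\mu_{i1},\dots,\mu_{in})^T$, $S_i(\beta)=Y_i-\mu_i(\beta)$, $D_i=\partial\mu_i/\partial\beta$ and $A_i=\mathrm{diag}\{\nu(\mu_{ij})\}$. Let $W_i=A_i^{1/2}RA_i^{1/2}$, where the working correlation matrix $R$ is fixed or computed from the full data. The factor $\phi$ is left out because it cancels from the roots and from the sandwich variance. The GEE are
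$$U(\beta)=\sum_{i=1}^m\psi_i(\beta)=0,\qquad \psi_i=D_i^TW_i^{-1}S_i.\tag{1}$$
As in [5, 11], $\hat\beta_g$ is a root of (1) that is consistent for $\beta_0$. We write $S_i$ for $S_i(\hat\beta_g)$ from now on.

A dot denotes a derivative. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. For $X_i$ the two differ by a factor of at most $\sqrt p$.

## 3 The optimal subsampling

We first give the asymptotic properties for general sampling probabilities, and then minimize the variance.

### 3.1 Subsample-based estimator and its asymptotic properties

Given the data, draw independent indices $J_1,\dots,J_r$ with probabilities $\pi_1,\dots,\pi_m>0$, which may depend on the data. The estimator $\tilde\beta_r$ solves
$$U^*(\beta)=\frac1r\sum_{s=1}^r\frac{\psi_{J_s}(\beta)}{\pi_{J_s}}=0.\tag{2}$$
With $N=mn^{-1/2}$, define
$$\Phi_0=\frac{\dot U(\hat\beta_g)}{N},\qquad \Lambda=\frac1{m^2}\sum_{i=1}^m\frac{\psi_i(\hat\beta_g)\psi_i(\hat\beta_g)^T}{\pi_i},\qquad \Phi=\frac nr\Lambda,\qquad V=\Phi_0^{-1}\Phi\,\Phi_0^{-T}.$$
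These are the matrices of [5], with a transpose added because $\Phi_0$ need not be symmetric. Let $\lambda$ be the smallest eigenvalue of $\Lambda$.

Limits are taken as $m\to\infty$, with $n$ and $r$ depending on $m$. Conditions (i)–(ix) are numbered as in [5].

(i) All $x_{ij}^T\beta$ with $\beta\in B$ lie in the interior of a fixed compact set $K\subset\mathbb R$.

(ii) $g$ is $C^3$ on $K$, and $\nu$ is $C^2$ on $g(K)$.

(iii) $\nu\ge C_0>0$ on $g(K)$.

(iv) $m^{-(2+\gamma)}\sum_i\|X_i\|^{2+\gamma}\|S_i\|^{2+\gamma}/\pi_i^{1+\gamma}=O_p(1)$ for $\gamma=0$ and for some $\gamma>0$.

(v) $m^{-1}\sum_i\|X_i\|^2\|S_i\|^2=O_p(1)$ and $m^{-1}\sum_i\|Y_i-\mu_i(\beta_0)\|_1^2=O_p(1)$.

(vi) $\mathrm E\|X_i\|^6=O(1)$ and $m^{-2}\sum_i\|X_i\|^4/\pi_i=O_p(1)$.

(vii) $\Phi_0$ converges in probability to a nonsingular matrix.

(viii) For each $\epsilon>0$, $\inf\{\|U(\beta)\|/N:\beta\in B,\ \|\beta-\hat\beta_g\|\ge\epsilon\}$ is bounded away from zero in probability.

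(ix) $\|R^{-1}\|_2=O_p(1)$.

(x) $\lambda>0$ with probability tending to one, and $m^{-(2+\gamma)}\sum_i\|\psi_i(\hat\beta_g)\|^{2+\gamma}/\pi_i^{1+\gamma}=O_p(\lambda^{1+\gamma/2})$ for some $\gamma>0$.

These conditions differ from the printed ones as follows.

- In (i), [5] does not say which $\beta$ is meant. It cannot be only $\beta_0$ (Example 2).
- The smoothness of $\nu$ is implicit in [5]. For bounded $n$, $C^1$ is enough (Remark 1).
- In (vii), [5] asks for a positive-definite limit. The natural limit is negative definite, and we allow either.
- Condition (viii) is read uniformly in $m$. It is used only to exclude distant roots.
- In (ix), [5] bounds the entries of $R^{-1}$. This is equivalent for bounded $n$ and insufficient for unbounded $n$ (Example 3).
- Condition (x) is not in [5] and cannot be dropped (Example 1). Since $\|\psi_i(\hat\beta_g)\|\le C\|R^{-1}\|_2\|X_i\|\|S_i\|$, it follows from (iv) whenever $\lambda^{-1}=O_p(1)$.

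**Theorem 3.1.** *Assume (i)–(ix), $r\to\infty$ and $n^2/r\to0$. With probability tending to one, (2) has a root in $B$. Let $\tilde\beta_r$ be*

*(a) a root nearest to $\hat\beta_g$, in which case (viii) is not needed; or*

*(b) any root in $B$, if $n$ is bounded.*

*Then for each $\epsilon>0$ there is a constant $C$ such that, for all large $m$, with probability at least $1-\epsilon$,*
$$\mathrm{pr}\big(\|\tilde\beta_r-\hat\beta_g\|\ge C(n/r)^{1/2}\mid (X_i,Y_i)_{i=1}^m\big)<\epsilon.$$
*Moreover, with $Z=U^*(\hat\beta_g)/N$,*
$$\Phi_0(\tilde\beta_r-\hat\beta_g)=-Z+o_p(\|Z\|).\tag{3}$$

For bounded $n$ the rate is $r^{-1/2}$, as stated in [5].

**Theorem 3.2.** *In the setting of Theorem 3.1, assume also (x). Then, conditionally on the full data and in probability,*
$$V^{-1/2}(\tilde\beta_r-\hat\beta_g)\to\mathcal N(0,I)\quad\text{in distribution.}$$

Neither proof uses (v) or the sixth moment in (vi). The next result shows that, in the standard model, the changes to (ix) and (x) cost nothing.

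**Proposition 3.1.** *Let the sequences $(x_{ij},y_{ij})_{j\ge1}$ be independent and identically distributed over $i$, with a law that does not depend on $m$, and let their first $n$ terms be observed. Assume (i)–(ix), with the entrywise bound in (ix). Then $n$ is bounded. If also $\mathrm E(Y_i\mid X_i)=\mu_i(\beta_0)$ and $\mathrm{cov}(Y_i\mid X_i)$ is almost surely nonsingular, then $\lambda^{-1}=O_p(1)$, so (x) holds.*

In this model, therefore, both theorems of [5] hold under (i)–(ix) alone, for every root in $B$. Unbounded $n$ can occur only for triangular arrays, and case (a) covers these under the same restriction $n^2/r\to0$ as in [5].

### 3.2 The optimal subsampling probability

The optimal probabilities of [5] follow from the Cauchy–Schwarz argument of [14], which we include for completeness.

**Theorem 3.3.** *Let $M$ be a nonsingular matrix that does not depend on $\pi$, and omit subjects with $\psi_i(\hat\beta_g)=0$. Then $\mathrm{tr}(M\Phi M^T)$ is minimized by $\pi_i\propto\|M\psi_i(\hat\beta_g)\|$.*

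The choices $M=\Phi_0^{-1}$ and $M=I$ give the mVc and mV probabilities of [5].

## 4 Counterexamples

In each example the subjects are independent and identically distributed, $\beta_0=0$, and $B$ is the unit ball. A bar denotes a full-data mean, and a starred bar denotes an unweighted subsample mean.

**Example 1 (condition (x)).** Take the linear model with $n=p=2$, $\nu=1$, $R=I$, $\pi_i=1/m$ and $r=\lfloor m^{1/2}\rfloor$. With independent fair signs $s_i$ and standard normal $\varepsilon_i$, let
$$X_i=\begin{pmatrix}1&s_i+1\\1&s_i-1\end{pmatrix},\qquad Y_i=\begin{pmatrix}\varepsilon_i\\-\varepsilon_i\end{pmatrix}.$$
For $\beta=(b_1,b_2)^T$,
$$\psi_i(\beta)=-2\,(b_1+s_ib_2,\ s_ib_1+2b_2-\varepsilon_i)^T,$$
and (i)–(ix) hold. The full-data root is $\hat b_2=\bar\varepsilon/(2-\bar s^2)$, $\hat b_1=-\bar s\hat b_2$. The subsample root is the same with starred means.

The matrix $V$ is invertible with probability tending to one. Indeed, the first coordinates of the $\psi_i(\hat\beta_g)$ are then nonzero, and two subjects with equal $s_i$ have equal first coordinates and different second coordinates.

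For $a=(1,\bar s)^T$, direct calculation gives
$$a^TVa=(1-\bar s^2)\hat b_2^2/r=O_p\{(rm)^{-1}\},\qquad a^T(\tilde\beta_r-\hat\beta_g)=(\bar s-\bar s^*)\tilde b_2 .$$
The second quantity, multiplied by $r$, converges to a product of two independent nondegenerate normal variables. Since $m/r\to\infty$,
$$\|V^{-1/2}(\tilde\beta_r-\hat\beta_g)\|\ge|a^T(\tilde\beta_r-\hat\beta_g)|\,(a^TVa)^{-1/2}\to\infty$$
in probability.

**Example 2 (condition (i) at $\beta_0$ only).** Take $n=p=1$, $g=\exp$, $\nu(\mu)=\mu$ and $r=\lfloor m^{1/10}\rfloor$. Let $y_i$ be Poisson with mean one, independent of $x_i\sim t_7$. Then $x_i\beta_0=0$, and $\psi_i(\beta)=x_i(y_i-e^{x_i\beta})$ is decreasing in $\beta$. Give each subject probability $1/(2m)$, and add $1/2$ for the subject with the largest covariate $x_{\max}$.

Since $\max_i|x_i|=o_p(m^{1/6})$, we have $e^{x_i\beta}=1+o_p(1)$ uniformly in $i$ and $|\beta|\le m^{-1/6}$. It follows that $\hat\beta_g=O_p(m^{-1/2})$, that (ii)–(x) hold with $K=[-1,1]$ and $\gamma=1$, and that $V$ has exact order $1/r$.

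With probability tending to one, $x_{\max}\ge m^{1/8}$ and that subject is drawn. As $U^*(0)=O_p(m)$, with probability tending to one
$$U^*(1/r)\le U^*(0)-r^{-1}x_{\max}(e^{x_{\max}/r}-1)<0 .$$
Every root is then below $1/r$. Thus $V^{-1/2}(\tilde\beta_r-\hat\beta_g)\le o_p(1)$, which excludes a standard normal limit.

**Example 3 (the entrywise form of (ix)).** Take the linear model with $p=1$, $\nu=1$, $n\to\infty$, $m=n^6$ and $r=\lfloor n^{5/2}\rfloor$. Let $R$ be exchangeable with correlation $-1/n$. Then $R^{-1}=n(I+\mathbf 1\mathbf 1^T)/(n+1)$ has entries at most 2.

Let $\varepsilon_i$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$, and put
$$X_i=n^{-5/4}\mathbf 1,\qquad Y_i=n^{-1}\varepsilon_i\mathbf 1 .$$
Then $\psi_i(\beta)=n^{-1/2}(n^{1/4}\varepsilon_i-\beta)$, $\Phi_0=-1$ and $\hat\beta_g=n^{1/4}\bar\varepsilon$. Let the subjects with $\varepsilon_i=0$ share probability $n^{-3}$ equally, and let the others share the rest equally. Since $\bar\varepsilon=O_p(n^{-3})$, for each $\gamma\ge0$,
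$$m^{-(2+\gamma)}\sum_i|\varepsilon_i-\bar\varepsilon|^{2+\gamma}/\pi_i^{1+\gamma}\to2^{-(2+\gamma)},\qquad m^{-2}\sum_i\|X_i\|^4/\pi_i\to1/4$$
in probability. Hence (i)–(viii) and (x) hold, and $V=n^{1/2}\{1+o_p(1)\}/(4r)$.

With probability tending to one, no subject with $\varepsilon_i=0$ is drawn. Then $\tilde\beta_r=n^{1/4}\bar\varepsilon^*$, where $\bar\varepsilon^*$ is a mean of $r$ independent signs with conditional mean $O_p(n^{-3})$. The limit in Theorem 3.2 is therefore $\mathcal N(0,4)$, although $n^2/r\to0$. The rate $r^{-1/2}$ also fails.

## 5 Conclusions

The limit theory of the subsampled GEE estimator reduces to one bound on the Lipschitz constant of the sampling error, followed by Lyapunov's theorem. The argument covers every root for bounded $n$, and the nearest root when $n$ grows with $n^2/r\to0$. We have kept $p$ fixed and used the same working correlation in (1) and (2). Growing dimension, and re-estimation of $R$ from the subsample, are not treated.

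## Supplemental material

Fix $\epsilon>0$. For large $m$, on an event of probability at least $1-\epsilon$, the bounds in the conditions hold with fixed constants and $\hat\beta_g$ stays a fixed distance from the boundary of $B$. This includes (viii), which is used for only one radius.

It suffices to prove Theorems 3.1 and 3.2 along an arbitrary sequence of data sets from these events, since this gives uniformity on the events and $\epsilon$ is arbitrary. In S.1–S.3 the data are therefore fixed, and $\mathrm E^*$, $O_p$ and $o_p$ refer to the subsampling. The positive constants $C$ and $c$ do not depend on $m,n,r$. Put $u=U/N$ and $u^*=U^*/N$, so that $u(\hat\beta_g)=0$ and $u^*(\hat\beta_g)=Z$.

### S.1 The moment bound

**Lemma S.1.** *For $\hat\beta_g+h\in B$,*
$$\mathrm E^*\|Z\|^2\le Cn/r,\qquad \|u(\hat\beta_g+h)-\Phi_0h\|\le C\sqrt n\,\|h\|^2.\tag{S1}$$
*If $G\subset B$ is covered by $k$ balls of radius $\delta$ with centres in $B$, then $L=\sup_G\|\dot u^*-\dot u\|$ satisfies*
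$$\mathrm E^*L\le C\sqrt n\,(kr^{-1/2}+\delta).\tag{S2}$$

*Proof.* Because $B$ contains a ball, (i) implies that the $x_{ij}$ are bounded. Write
$$\psi_i=(A_i^{-1/2}D_i)^TR^{-1}\{A_i^{-1/2}S_i(\beta)\}.$$
By (i)–(iii), row $j$ of $A_i^{-1/2}D_i$ and its first two derivatives are bounded on $B$ by $C\|x_{ij}\|$. Entry $j$ of $A_i^{-1/2}S_i(\beta)$ and its first two derivatives are bounded by $C(|S_{ij}|+\|x_{ij}\|)$. The product rule and (ix) give, on $B$,
$$\|\psi_i\|+\|\dot\psi_i\|+\|\ddot\psi_i\|\le Cw_i,\qquad w_i=\|X_i\|(\|S_i\|+\|X_i\|).$$

Put $T_s=w_{J_s}/(m\pi_{J_s})$. By (iv) and (vi), $\mathrm E^*T_s^2=m^{-2}\sum_iw_i^2/\pi_i\le C$. Now $u^*$ is the mean of $r$ independent copies of $\sqrt n\,\psi_{J_1}/(m\pi_{J_1})$, whose expectation is $u$. Hence $Z$ and $\dot u^*(\beta)-\dot u(\beta)$, for each fixed $\beta$, have second moments at most $Cn/r$.

Also $\|\ddot u^*\|\le C\sqrt n\,\bar T$ and $\|\ddot u\|\le C\sqrt n\,\mathrm E^*\bar T\le C\sqrt n$, where $\bar T$ is the mean of the $T_s$. Taylor's formula completes (S1). If $\beta_1,\dots,\beta_k$ are the centres, then
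$$L\le\sum_{l=1}^k\|\dot u^*(\beta_l)-\dot u(\beta_l)\|+C\sqrt n\,(\bar T+1)\,\delta,$$
and taking expectations gives (S2). ∎

### S.2 Proof of Theorem 3.1

Let $G_0$ be the closed ball of radius $r^{-1/4}$ about $\hat\beta_g$, and note that $\sqrt n\,r^{-1/4}=(n^2/r)^{1/4}\to0$. Take $G=G_0$ in case (a) and $G=B$ in case (b). For large $m$,
$$L=o_p(1),\qquad \|u(\hat\beta_g+h)\|\ge c\|h\|\quad\text{whenever }\hat\beta_g+h\in G.\tag{S3}$$
The first claim is (S2), with $k=1$ and $\delta=r^{-1/4}$ in case (a), and with $\delta=r^{-1/(2p+2)}$ and $k\le C\delta^{-p}$ in case (b). By (vii) and (S1), the second claim holds on a ball of radius a fixed multiple of $n^{-1/2}$, which contains $G_0$. In case (b) this radius is bounded below, and (viii) covers the rest of the bounded set $B$.

The mean value inequality gives, on $G$,
$$\|u^*(\hat\beta_g+h)-u(\hat\beta_g+h)-Z\|\le L\|h\|.\tag{S4}$$
Let $\hat\beta_g+h$ be any root of $u^*$ in $G$. By (S3) and (S4),
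$$(c-L)\|h\|\le\|Z\|.$$
Thus $\|h\|=O_p(\|Z\|)=O_p\{(n/r)^{1/2}\}$, which is the rate. By (S4) and (S1),
$$\|\Phi_0h+Z\|\le(L+C\sqrt n\,\|h\|)\,\|h\|=o_p(\|Z\|),$$
because $\sqrt n\,\|h\|=O_p(n/\sqrt r)=o_p(1)$. This is (3).

It remains to find a root in $G_0$. For $\|h\|\le r^{-1/4}$, (S4), (S1) and (vii) give
$$\|h-\Phi_0^{-1}u^*(\hat\beta_g+h)\|\le C\big(r^{1/4}\|Z\|+L+\sqrt n\,r^{-1/4}\big)\,r^{-1/4},$$
and the bracket is $o_p(1)$. With probability tending to one, the continuous map $h\mapsto h-\Phi_0^{-1}u^*(\hat\beta_g+h)$ therefore sends this ball into itself. By Brouwer's theorem it has a fixed point, which gives a root in $G_0$. A nearest root then lies in $G_0$ as well. ∎

### S.3 Proof of Theorem 3.2

The vectors $\xi_s=\psi_{J_s}(\hat\beta_g)/(m\pi_{J_s})$ are independent and identically distributed, with mean zero and covariance $\Lambda$, and $Z=\sqrt n\,r^{-1}\sum_s\xi_s$. Condition (x) says that $\mathrm E^*\|\xi_s\|^{2+\gamma}\le C\lambda^{1+\gamma/2}$. Jensen's inequality then gives $\mathrm E^*\|Z\|^2\le Cn\lambda/r$, so $\|\Phi^{-1/2}\|_2\|Z\|=O_p(1)$.

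The matrix $Q=V^{-1/2}\Phi_0^{-1}\Phi^{1/2}$ satisfies $QQ^T=I$. Multiplying (3) by $Q\Phi^{-1/2}$ yields
$$V^{-1/2}(\tilde\beta_r-\hat\beta_g)=-r^{-1/2}\sum_{s=1}^rQ\Lambda^{-1/2}\xi_s+o_p(1).$$
The summands have identity covariance and bounded moments of order $2+\gamma$. Lyapunov's central limit theorem finishes the proof. ∎

### S.4 Proofs of Proposition 3.1 and Theorem 3.3

*Proof of Proposition 3.1.* Suppose $n\to\infty$ along a subsequence. For each fixed $k$, the second average in (v) is eventually at least $m^{-1}\sum_i\sum_{j\le k}\{y_{ij}-\mu_{ij}(\beta_0)\}^2$. By the law of large numbers and (iii), this converges to a limit of at least $k\phi C_0$. Since $k$ is arbitrary, (v) fails. So $n$ is bounded, and we may treat each of its values separately.

For a unit vector $t$, the Cauchy–Schwarz inequality and $\sum_i\pi_i=1$ give
$$(t^T\Lambda t)^{1/2}\ge m^{-1}\sum_i|t^T\psi_i(\hat\beta_g)|.$$
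By (ix), $R$ ranges over a compact set of nonsingular correlation matrices. The functions $|t^T\psi_i|$ and $\dot\psi_i$ are continuous in $(t,\beta,R)$ and bounded by $C(1+\|Y_i\|)$. Averages of continuous functions of a compact parameter with an integrable envelope converge uniformly [13, Example 19.8]. Hence the right side is $f(t,R)+o_p(1)$ uniformly in $t$, where $f(t,R)=\mathrm E|t^T\psi_1(\beta_0)|$. Likewise $\Phi_0=-\sqrt n\,\mathrm E(D_1^TW_1^{-1}D_1)+o_p(1)$. Both expectations are taken at $\beta_0$ with $R$ held fixed.

If $f(t,R)=0$ for some $(t,R)$, the nonsingular conditional covariance forces $D_1t=0$ almost surely. Then $\Phi_0t\to0$ whatever the working correlation, contrary to (vii). So the continuous function $f$ has a positive minimum, and $\lambda^{-1}=O_p(1)$. ∎

*Proof of Theorem 3.3.* By the Cauchy–Schwarz inequality,
$$rN^2\,\mathrm{tr}(M\Phi M^T)=\sum_i\|M\psi_i(\hat\beta_g)\|^2/\pi_i\ge\Big(\sum_i\|M\psi_i(\hat\beta_g)\|\Big)^2,$$
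with equality for the stated probabilities. ∎

### S.5 Remarks on the conditions

**Remark 1.** For bounded $n$, it is enough that $g$ be $C^2$ and $\nu$ be $C^1$. Then $\|\dot\psi_i(\beta)-\dot\psi_i(\beta')\|\le w_i\,\omega(\|\beta-\beta'\|)$ for a common modulus of continuity $\omega$. The proof is unchanged, with $\|h\|\omega(\|h\|)$ in (S1) and $\omega(\delta)$ in (S2). In the linear model the bound by $w_i$ holds for arbitrary covariates, so Theorems 3.1 and 3.2 do not need (i).

**Remark 2.** If (iv) is assumed for $S_i(\beta_0)$ instead of $S_i(\hat\beta_g)$, Lemma S.1 and Theorem 3.1 are unchanged. Moreover, $\|\xi_s\|$ is at most a term with a bounded moment of order $2+\gamma$, plus $C\|\hat\beta_g-\beta_0\|T_s$, which tends to zero in mean square. Lindeberg's theorem then gives Theorem 3.2 whenever $\lambda^{-1}=O_p(1)$.

**Remark 3.** Section S.2 applies to any convex $G$ with $G_0\subset G\subset B$ on which (S3) holds. For bounded $n$, a small fixed ball qualifies without (viii), so every consistent root is covered.

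For growing $n$, every root is covered if $\|U(\beta)\|\ge cN\|\beta-\hat\beta_g\|$ on $B$. To see this, use Nemirovski's inequality [4]: independent centred vectors $\zeta_s\in\mathbb R^d$, $d\ge3$, satisfy $\mathrm E\|\sum_s\zeta_s\|_\infty^2\le2e\log d\,\sum_s\mathrm E\|\zeta_s\|_\infty^2$. Applied to the entries of the Jacobians at $k\ge3$ centres, it replaces $k$ by $(\log k)^{1/2}$ in (S2). Taking $\delta=r^{-1/2}$ gives $\mathrm E^*L\le C(n\log r/r)^{1/2}\to0$ on all of $B$.
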